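# Mining Distance-based Outliers at Regular Thresholds: One Algorithm Is Near-Optimal in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tuple of a relation is an *outlier* if fewer than $k$ of the $n$ tuples lie within distance $r$ of it. We study how much memory is needed to report the ids of exactly the outliers by scanning a read-only, randomly ordered file. Call an input *$\lambda$-regular* if, for every $\Delta$, at most $\lambda\Delta$ neighbor counts lie within $\Delta$ of the threshold. For every dataset and radius, 99% of the thresholds $k\in[1,n]$ are regular with $\lambda=400$.

We give one randomized algorithm that uses only distances and is near-optimal in each metric space separately. Suppose that an algorithm designed for a particular space handles all $O(\lambda)$-regular inputs of at most $2n$ tuples with $p$ scans and $S$ bits. Then ours handles the $\lambda$-regular inputs of size $n$ in that space with $O(\log n)$ scans and room for $\tilde O(\lambda^3pS)$ objects. It can instead use $4t$ scans with $n^{2/t}$ times more memory. Both bounds go through one spectral parameter of the input. For large constant $\lambda$ and fixed dimension $d\ge2$, it follows that the optimal product of scans and memory is $\tilde\Theta(n^{d/(2d+1)})$ under $L_2$ and $\tilde\Theta(n^{1/3})$ under $L_1$ and $L_\infty$.

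**Keywords:** Outlier, Metric Data, Random Order, Lower Bound

## 1. INTRODUCTION

Distance-based outliers, introduced by Knorr and Ng [14], can be defined for any data on which distances can be measured. Algorithms for finding them come in two kinds. Specialized algorithms exploit the structure of one space, for example by laying a grid over coordinates. Generic algorithms treat the distance function as a black box.

Tao, Xiao and Zhou [21] made the case for the generic approach on disk-resident data. They gave a memory size that suffices for three scans, observed that it is small on real datasets, and designed an algorithm that outperformed the grid method even on Euclidean points. Their work leaves two basic questions. Which property of the data determines the memory that is *necessary*? And how much does a generic algorithm lose against the best algorithm that could be designed for the space at hand?

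We answer both, up to polylogarithmic factors, for typical thresholds $k$ proportional to $n$, which is the setting of [14, 21]. The necessary memory is determined by an effective rank of the neighborhoods of the borderline objects. A generic algorithm loses only a polylogarithmic factor, in every metric space.

### 1.1 Problem Formulation

Let $R$ be a relation of $n$ tuples, also called objects. Each consists of a point of a metric space and a distinct id of $O(\log n)$ bits. Different tuples may share a point. An *input* consists of $R$, a radius $r$ and an integer $k\in[1,n]$.

**DEFINITION 1.** *For $o\in R$, let $a_o\in\{0,1\}^R$ indicate the tuples within distance $r$ of $o$, and let $cnt(o)=\sum_x a_o(x)$. The tuple $o$ is an **outlier** if $cnt(o)<k$.*

The tuples are stored in a read-only file, in one uniformly random order that is the same in every scan. An algorithm scans the file and writes ids to a write-only output. It *succeeds* if the set of ids written is exactly that of the outliers. Probabilities are over the order and the algorithm's coins. As usual in I/O analysis, computation is free. A *word* holds one object or $O(\log n)$ bits, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$. Throughout, $n$ is sufficiently large.

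**DEFINITION 2.** *The **gap** of $o$ is $g(o)=|cnt(o)-k+\frac12|$. Let $P(\Delta)=\{o: g(o)\le\Delta\}$. The input is **$\lambda$-regular** if $|P(\Delta)|\le\lambda\Delta$ for all $\Delta>0$.*

Gaps lie in $[\frac12,n]$, so $\lambda\ge1$. Regularity is mainly a condition on $k$. Whatever $R$ and $r$ are, it fails for at most $4n/\lambda$ thresholds (Lemma 1).

For a positive semidefinite matrix $B$, put $\psi(B)=\operatorname{tr}\big(B(I+B)^{-1}\big)$. This is a soft count of the eigenvalues of $B$ that exceed 1.

**DEFINITION 3.** *The **boundary dimension** of an input is*

$$h=\psi\Big(\sum_{o\in R}\frac{a_oa_o^T}{g(o)^2}\Big).$$

### 1.2 Contributions and Paper Organization

Our first contribution is the algorithm SCAR (*scan with cascaded regression*). It only tests whether two objects in memory are within distance $r$. It is given $n$, but neither $\lambda$ nor $h$.

**THEOREM 1.** *Let $t\in[1,\log_2 n]$ be an integer. SCAR makes at most $4t$ scans. On every $\lambda$-regular input, with probability at least $0.9$, it succeeds and uses $\tilde O\big(n^{2/t}(h+\lambda)+\lambda^2\big)$ words.*

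The second contribution is a lower bound that can be derived from any given input.

**THEOREM 2.** *There is a constant $c$ with the following property. Take any $\lambda$-regular input $(R,r,k)$ with boundary dimension $h$. Suppose that an algorithm with $p$ scans and $S\ge\log_2 n$ bits of memory succeeds with probability $2/3$ on every $c\lambda$-regular input that has radius $r$ and at most $2n$ tuples, all located at points of $R$. Then*

$$pS=\Omega\big(h/(\lambda^3\log^4n)\big).$$

The algorithm in Theorem 2 may know all points of $R$ and their distances in advance. It may encode its memory in any way, and its random bits are free. Combining the theorems gives our main result.

**COROLLARY 1.** *Fix any metric space and radius. Suppose that some algorithm with $p$ scans and $S\ge\log_2n$ bits succeeds with probability $2/3$ on all $c\lambda$-regular inputs of at most $2n$ tuples from that space. Then, on every $\lambda$-regular input of $n$ tuples from the space, SCAR succeeds with probability $0.9$ using $4t$ scans and $\tilde O(\lambda^3n^{2/t}pS)$ words. In particular, $O(\log n)$ scans and $\tilde O(\lambda^3pS)$ words suffice.*

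Thus, for constant $\lambda$, access to coordinates, hashing or sketches can improve the worst-case product of scans and memory by at most a polylogarithmic factor. Here a stored object counts as one word. The comparison does not cover algorithms that write scratch files or access the file randomly.

Section 2 discusses the limits of earlier pruning rules, and Section 3 collects basic facts. Sections 4 and 5 prove Theorems 1 and 2. Section 6 reviews related work. Section 7 evaluates $h$ in normed spaces, and Section 8 concludes.

## 2. PITFALLS OF PARTITION-BASED PRUNING

The three-scan method of [21] samples centroids and assigns an object to the nearest centroid within distance $r/2$, if there is one. It discards the object if the ball of radius $r/2$ around that centroid contains at least $k$ objects. The centroids and all remaining objects must fit in memory. Let $m_0$ be their number.

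The quantity $m_0$ can be far from necessary. If all distances equal $r$ and $k=n/2$, nothing is discarded and $m_0=n$. Yet all the vectors $a_o$ are equal, so $h\le1$.

Estimating each count by sampling handles that example, but it treats every object separately. Suppose that $a_o$ is close to a linear combination of vectors $a_c$ whose sums $cnt(c)$ are already known. Then only the sum of the residual has to be estimated, and a much smaller sample suffices. SCAR exploits all such linear relations, and Theorem 2 shows that essentially nothing else can be exploited.

## 3. RATIONALE OF OUR TECHNIQUE

### 3.1 Regularity and Boundary Dimension

The first lemma is a form of the Hardy–Littlewood maximal inequality.

**LEMMA 1.** *Given $N$ integers, call an integer $k$ bad if, for some $\Delta$, more than $\lambda\Delta$ of them lie within $\Delta$ of $k-\frac12$. At most $4N/\lambda$ integers are bad.*

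PROOF. For each bad $k$, choose a witnessing interval. Its radius is less than $N/\lambda$, so there are finitely many bad $k$. The interval contains an integer, and hence contains $[k-1,k]$. The number of bad $k$ is therefore at most the length of the union of the intervals. A minimal subfamily with the same union covers each point at most twice. Its radii sum to at most $2N/\lambda$, so its total length is at most $4N/\lambda$. □

For a $\lambda$-regular input, integration gives

$$\sum_o\frac1{\max\{g(o),\Delta\}^2}=\int_\Delta^\infty\frac{2|P(s)|}{s^3}\,ds\le\frac{2\lambda}\Delta,\qquad \sum_o\frac1{g(o)}=O(\lambda\log n).\tag{1}$$

The function $\psi$ is monotone in the semidefinite order, since $\psi(B)=\operatorname{tr}(I-(I+B)^{-1})$. It is subadditive, since $\operatorname{tr}(B_i(I+B_1+B_2)^{-1})\le\psi(B_i)$. Moreover, $B(I+B)^{-1}$ is at most $I$ and at most $B$. Splitting its trace between any subspace $V\subseteq\mathbb R^R$ and $V^\perp$ yields

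$$h\le\dim V+\sum_o\frac{\operatorname{dist}(a_o,V)^2}{g(o)^2},\tag{2}$$

where dist is Euclidean distance.

**LEMMA 2.** *Every $\lambda$-regular input has $h=O(\lambda\sqrt n)$ and $h\le m_0+O(\lambda\log n)$.*

PROOF. For the first bound, let $V$ be spanned by the $a_o$ with $o\in P(\sqrt n)$, and apply (1) and (2). For the second, take one generator for each of the $m_0$ stored objects. This is the indicator of its $r/2$-ball if it is a centroid whose ball has at least $k$ objects, and its vector $a_o$ otherwise. The neighborhood of every other object $o$ contains one of these balls. Hence $\operatorname{dist}(a_o,V)^2\le cnt(o)-k<g(o)$, and (1) applies. □

### 3.2 Tools

Let $K=C\ln n$ for a large constant $C$. We use Bernstein's inequality, which also holds for sampling without replacement [12], and three further known results.

**FACT 1** (from the matrix Bernstein inequality [22]). *Let $M=M_0+\sum_iv_iv_i^T$ have dimension at most $n^2$, with $M_0\succ0$, and let $0<\varepsilon\le\frac12$. Select each $i$ independently with probability $\pi_i\ge\min\{1,Kv_i^TM^{-1}v_i/(4\varepsilon^2)\}$. With probability at least $1-n^{-10}$, the matrix $M_0+\sum_{i\text{ selected}}v_iv_i^T/\pi_i$ lies between $(1-\varepsilon)M$ and $(1+\varepsilon)M$.*

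**FACT 2** (restricted invertibility [20]). *A matrix $T$ with $N$ columns and $\|T\|\le1$ has $\lfloor\|T\|_F^2/4\rfloor$ columns whose Gram matrix is at least $\frac{\|T\|_F^2}{4N}I$.*

**FACT 3** (Hobby and Rice [11]). *Given $f$ integrable functions on an interval, some $\pm1$-valued function with at most $f$ sign changes is orthogonal to all of them.*

## 4. THE SCAR TECHNIQUE

Put $b=n^{1/t}\ge2$, $\Delta_j=n/b^j$ and $P_j=P(\Delta_j)$ for $0\le j\le t$. Thus $P_0=R$ and $|P_t|\le\lambda$. SCAR builds one *summary* for each level $j<t$. Summary $j$ is used to estimate the counts of objects in $P_j$ to within $\Delta_{j+1}/4$.

Every scan sees the same order, so a summary that depended on the order could bias later estimates. We therefore define the summaries from $R$ and independent coins alone. We then show how to compute exactly these summaries by scanning.

### 4.1 Summaries

Summary $j$ has two parts. The first is a list $C_j$ of *landmarks* $c$, each with a weight $\omega_c>0$ and its exact count. The second is a set $Z_j$ of *witnesses* $x$, each with a probability $\pi_x$.

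Fix a level. Define $\phi(x)=(\sqrt{\omega_c}\,a_c(x))_{c\in C_j}$, and let $\Phi$ be the matrix with columns $\phi(x)$, $x\in R$. For any object $o$, let $\beta_o$ minimize

$$\|\beta\|^2+\sum_{x\in Z_j}\big(a_o(x)-\langle\beta,\phi(x)\rangle\big)^2/\pi_x,$$

and let $e_o=a_o-\Phi^T\beta_o$. The vector $\beta_o$ can be computed from $o$ and the summary, and so can $e_o(x)$ when $x$ is in memory. We have

$$cnt(o)=\sum_{c\in C_j}\beta_{o,c}\sqrt{\omega_c}\,cnt(c)+\sum_{x\in R}e_o(x).\tag{3}$$

Define

$$\ell_j(o)=\Delta_j+\|\beta_o\|^2+\|e_o\|^2,\qquad \kappa_j=1/\Delta_j+\sum_{c\in C_j}\omega_c.$$

By Cauchy–Schwarz,

$$e_o(x)^2\le\big(1+\|\beta_o\|\,\|\phi(x)\|\big)^2\le\kappa_j\,\ell_j(o).\tag{4}$$

All coins $u$ below are independent and uniform in $[0,1]$.

**Choosing witnesses.** Let $H=I+\Phi\Phi^T$ and $\tau_x=\phi(x)^TH^{-1}\phi(x)$, so that $\sum_x\tau_x\le|C_j|$. Let $J$ be the least positive integer with $2^J\ge n\kappa_j$. Put $H_i=2^{J-i}I+\Phi\Phi^T$ and $\hat H_0=2^JI$. For $i=1,\dots,J$, select $x$ if

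$$u_{x,i}\le\pi_{x,i}:=\min\{1,\,3K\phi(x)^T\hat H_{i-1}^{-1}\phi(x)\},$$

and set $\hat H_i=2^{J-i}I+\sum_{x\text{ selected}}\phi(x)\phi(x)^T/\pi_{x,i}$. The witnesses are the objects selected in step $J$, with $\pi_x=\pi_{x,J}$.

**Choosing landmarks.** The list $C_0$ is empty. To obtain $C_{j+1}$, append to $C_j$ each $o\in P_{j+1}$ with

$$u_o\le q_o:=\min\{1,\,K\ell_j(o)/\Delta_{j+1}^2\},$$

and give it weight $1/(q_o\Delta_{j+1}^2)$. Each level uses new coins.

**LEMMA 3.** *With probability at least $0.95$, the following hold at all levels $j<t$.*

*(a) $\pi_{x,i}\le6K\tau_x$ for all $x$ and $i$.*

*(b) $\sum_{o\in P_j}\ell_j(o)\le(\lambda+10h)\Delta_j^2$.*

*(c) $\kappa_j\le5\lambda/\Delta_j$.*

*(d) Only $\tilde O(b^2(h+\lambda))$ objects $o\in P_j$ have $u_o\le4K\ell_j(o)/\Delta_{j+1}^2$. Only $\tilde O(|C_j|+1)$ objects $x$ have $\min_iu_{x,i}\le24K\tau_x$.*

PROOF. (a) We show by induction that $\frac12H_i\preceq\hat H_i\preceq\frac32H_i$. This holds for $i=0$ because $\Phi\Phi^T\preceq2^JI$. If it holds for $i-1$, then $\frac12H\preceq\hat H_{i-1}\preceq3H_i$. The left inequality gives (a). The right one lets us apply Fact 1 to $H_i$ with $\varepsilon=\frac12$. In particular, $\hat H_J\succeq\frac12H$ and $\pi_x\ge\min\{1,K\tau_x\}$.

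(b) Let $G_j=I+\Phi^T\Phi=I+\sum_{c\in C_j}\omega_ca_ca_c^T$. The optimal ridge loss of $o$ is

$$L(o):=\min_\beta\big(\|\beta\|^2+\|a_o-\Phi^T\beta\|^2\big)=a_o^TG_j^{-1}a_o.$$

Let $\beta^*$ attain the minimum and let $e^*$ be its residual, so that $\Phi e^*=\beta^*$. The normal equations for $\beta_o$ give

$$\beta_o-\beta^*=\hat H_J^{-1}\zeta_o,\qquad \zeta_o=\sum_x\Big(\frac{\mathbf 1[x\in Z_j]}{\pi_x}-1\Big)e^*(x)\phi(x),$$

where objects with $\phi(x)=0$ are omitted. Hence

$$\ell_j(o)-\Delta_j=L(o)+(\beta_o-\beta^*)^TH(\beta_o-\beta^*)\le L(o)+4\zeta_o^TH^{-1}\zeta_o.$$

Given the probabilities $\pi_x$, the terms of $\zeta_o$ are independent with mean zero. Therefore

$$\mathbf E[\zeta_o^TH^{-1}\zeta_o]=\sum_x(1/\pi_x-1)\tau_xe^*(x)^2\le L(o)/K.$$

By Markov's inequality, $\sum_{P_j}\zeta_o^TH^{-1}\zeta_o\le\sum_{P_j}L(o)$ except with probability $1/K$. Then $\sum_{P_j}\ell_j(o)\le\lambda\Delta_j^2+5\sum_{P_j}L(o)$.

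Let $B_j=\Delta_j^{-2}\sum_{P_j}a_oa_o^T$, and note that $\psi(B_j)\le h$. We claim that $G_j\succeq\frac12(I+B_j)$. For $j=0$ this holds because $B_0\preceq I$. To pass from $j$ to $j+1$, apply Fact 1 with $M_0=G_j$ and the vectors $a_o/\Delta_{j+1}$, $o\in P_{j+1}$. The probabilities $q_o$ are large enough because $\ell_j(o)\ge a_o^TG_j^{-1}a_o$. Thus $G_{j+1}\succeq\frac12(G_j+B_{j+1})$, which proves the claim. Consequently

$$\sum_{P_j}L(o)=\Delta_j^2\operatorname{tr}(B_jG_j^{-1})\le2h\Delta_j^2.$$

(c) The sum of $1/q_o$ over the new landmarks of level $j+1$ has mean $|P_{j+1}|\le\lambda\Delta_{j+1}$. If $q_o<1$, then $1/q_o\le\Delta_{j+1}/K$, because $\ell_j(o)\ge\Delta_j$. By Bernstein's inequality, the sum is at most $2\lambda\Delta_{j+1}$ with high probability. The new weights then total at most $2\lambda/\Delta_{j+1}$. Summing over the levels gives (c).

(d) Both quantities are sums of independent indicators. Their means are at most $4Kb^2(\lambda+10h)$ and $24JK|C_j|$, and $J=O(\log n)$. Apply the Chernoff bound.

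The total failure probability is at most $t/K+o(1)\le0.05$. □

By (a) and (d), all summaries together occupy $\tilde O(b^2(h+\lambda))$ words.

### 4.2 Finding the Witnesses

Given $C_j$, two scans find $Z_j$.

The first scan computes a weighted sample whose matrix $H'$ satisfies $\frac12H\preceq H'\preceq2H$. It uses the standard merge-and-reduce scheme on a balanced binary tree over the file. A node covering $s$ objects approximates $\frac snI+\sum\phi(x)\phi(x)^T$, where the sum is over those objects. We take the union of its children's samples and resample it by Fact 1 with $\varepsilon=1/(4\log_2n)$. Errors multiply only along the depth of the tree. At any time $O(\log n)$ samples are stored, each of size $\tilde O(|C_j|+1)$.

The second scan draws the coins $u_{x,i}$ when it reads $x$. It keeps $x$ and its coins if

$$\min_iu_{x,i}\le12K\phi(x)^TH'^{-1}\phi(x).$$

The right side lies between $6K\tau_x$ and $24K\tau_x$. By Lemma 3(a), the kept objects include every object selected in any of the $J$ steps. By Lemma 3(d), they number $\tilde O(|C_j|+1)$. We now run the $J$ steps in memory. The result is exactly $Z_j$, although $H'$ depended on the order.

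We never store a matrix. Entries are recomputed from distances between stored objects, which are processed in order of id. All linear systems have eigenvalues between $1/n$ and $n^{O(1)}$. Richardson iteration therefore solves them to inverse-polynomial error in polynomial time, with $O(\log n)$-bit numbers and workspace linear in the dimension. These errors affect only constants, and we ignore them.

### 4.3 Filters

During a scan, an object $o$ in *filter $j$* stays in memory for two consecutive windows of the file.

1. Over the next $T=\lceil Kn\kappa_j\rceil$ objects $x$, it computes $U=\Delta_j+\|\beta_o\|^2+\frac nT\sum_xe_o(x)^2$.
2. Over the following $T'=\lceil Kn(\kappa_j+U/\Delta_{j+1}^2)\rceil$ objects, it estimates $cnt(o)$ by (3), with $\frac n{T'}\sum_xe_o(x)$ in place of the last sum.

If the estimate differs from $k-\frac12$ by more than $\frac34\Delta_{j+1}$, then $o$ is *decided* according to the sign of the difference. Otherwise $o$ *passes*. Each such object needs $O(1)$ words, since $\beta_o$ is recomputed in shared workspace whenever it is needed.

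**LEMMA 4.** *With probability $1-o(1)$, every completed run of a filter has $\frac12\ell_j(o)\le U\le2\ell_j(o)$ and estimates $cnt(o)$ to within $\Delta_{j+1}/4$.*

PROOF. Fix the summaries of Section 4.1, which are independent of the order. Fix $o$, $j$ and an interval of positions. The objects in that interval form a uniform sample without replacement.

If the length is $T\ge Kn\kappa_j$, then by (4) each term $\frac nTe_o(x)^2$ is at most $\ell_j(o)/K$. The terms have expected sum $\|e_o\|^2\le\ell_j(o)$.

If the length is $T'\ge Kn\big(\kappa_j+\ell_j(o)/(2\Delta_{j+1}^2)\big)$, the variances of the terms $\frac n{T'}e_o(x)$ sum to at most $2\Delta_{j+1}^2/K$. By (4) and the inequality of arithmetic and geometric means, each term has absolute value at most $\Delta_{j+1}/K$.

In each case, Bernstein's inequality bounds the probability of a violation by $n^{-10}$. A union bound over all objects, levels and intervals covers every window that a filter can use. □

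Hence all decisions are correct. An object that passes filter $j$ lies in $P_{j+1}$, and an object with $g(o)\le\Delta_{j+1}/2$ is never decided by filter $j$.

### 4.4 Rounds

Round $j=0,\dots,t-1$ starts with the summaries below level $j$ and the list $C_j$. It makes four scans.

**Scans 1 and 2** compute $Z_j$.

**Scan 3** sends each object, as it is read, through filters $0,1,\dots,j$ until it is decided or completes filter $j$. Objects still in a filter at the end of the file are *retained*. If $j<t-1$, an object that completes filter $j$, decided or not, is also retained if $u_o\le2KU/\Delta_{j+1}^2$. If $j=t-1$, the objects that pass filter $j$ are retained, and the objects decided to be outliers at any filter are reported.

**Scan 4** computes $cnt(o)$ and $\ell_j(o)$ exactly for all retained objects. If $j<t-1$, those with $g(o)\le\Delta_{j+1}$ and $u_o\le q_o$ become the new landmarks. If $j=t-1$, the retained outliers are reported.

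PROOF OF THEOREM 1. Assume that Lemmas 3 and 4 hold and that all merge-and-reduce steps succeed.

An object $o\in P_{j+1}$ has $g(o)\le\Delta_{i+1}/2$ for all $i<j$. It therefore either completes filter $j$ or is still in a filter at the end of the file. If $u_o\le q_o$, it is retained in both cases, since $U\ge\ell_j(o)/2$. By induction, SCAR computes exactly the summaries of Section 4.1. In the last round, every object is either decided correctly or counted exactly. So SCAR succeeds.

It remains to bound the number of objects simultaneously in filters. Only objects of $P_j$ enter filter $j$. Thus $o$ stays for at most

$$T_o=1+\sum_{j<t:\ o\in P_j}\Big(2+2Kn\kappa_j+2Kn\,\ell_j(o)/\Delta_{j+1}^2\Big)$$

positions, and $T_o$ does not depend on the order. By Lemma 3(b,c),

$$\mu:=\sum_oT_o/n=O\big(tK(\lambda^2+b^2(h+\lambda))\big).$$

Fix a position in the file. Let $N$ count the objects $o$ that are stored among the $T_o$ positions ending there. Put $s=\lceil2\log_2n\rceil$. Any $s$ given objects are all counted with probability at most $\prod(2T_o/n)$. Hence $\mathbf E[N(N-1)\cdots(N-s+1)]\le(2\mu)^s$, and $\Pr[N\ge4\mu+s]\le2^{-s}$.

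A union bound over positions shows that $\tilde O(\mu)$ words suffice for the filters. This also covers the objects retained at the end of the file. The other retained objects are bounded by Lemma 3(d) and by $|P_t|\le\lambda$. The total failure probability is at most $0.05+o(1)$. □

## 5. OPTIMALITY IN EVERY METRIC SPACE

To prove Theorem 2, we hide $m$ random signs in a random subset of $R$. Each sign determines whether one point is an outlier, yet a short segment of the file reveals little about the signs. A tuple must be reported by its id, so the signs have to be carried in memory from segment to segment.

The difficulty is that the subset must be random enough to hide the signs, while its counts must be controlled much more tightly than independent sampling allows.

### 5.1 Rounding with High Entropy

**LEMMA 5.** *Let $y\in[0,1]^n$, and let $V$ be a subspace of dimension $f\ge1$. There is a random $\xi\in\{0,1\}^n$ such that:*

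*(i) always, $\xi-y-\eta\perp V$ for some $\eta$ with $\|\eta\|_1\le2f+1$;*

*(ii) every outcome is at most $e^D$ times as likely as it is for independent bits with means $y_x$, where $D=\lceil\log_2n\rceil\ln(2n^f)$.*

PROOF. Let $i_0=\lceil\log_2n\rceil$. First round each coordinate, independently and without bias, to an adjacent multiple of $2^{-i_0}$. This changes $y$ by at most 1 in $\ell_1$ norm.

For $i=i_0,\dots,1$, let $F$ be the set of coordinates that are odd multiples of $2^{-i}$, and draw $\sigma\in\{\pm1\}^F$ uniformly. If we added $2^{-i}\sigma$ at each step, the final result would consist of independent bits with means $y_x$. We modify this process as follows.

Represent $F$ by consecutive unit intervals. Apply Fact 3 to the step functions $x\mapsto\sigma_xw(x)$, where $w$ ranges over a basis of $V$. Let $\bar\chi_x$ be the average of the resulting sign function on interval $x$, and let $\chi_x$ be its initial sign there. Then the coordinatewise product $\sigma\bar\chi$ is orthogonal to $V$. Also $\|\chi-\bar\chi\|_1\le2f$, and $\chi$ has at most $f$ sign changes. We add $2^{-i}\sigma\chi$.

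The errors $2^{-i}\sigma(\chi-\bar\chi)$ have total $\ell_1$ norm at most $2f$, which proves (i). There are at most $2n^f$ possible vectors $\chi$. So each value of $\sigma\chi$ has probability at most $2n^f2^{-|F|}$. Multiplying over the steps proves (ii). □

### 5.2 Controlling Many Counts Independently

Write $\Lambda=\log_2n$, and let $\alpha$ be a small absolute constant. We may assume that $h/(\lambda^3\Lambda^4)$ exceeds a large constant depending on $\alpha$, since otherwise Theorem 2 is trivial.

**LEMMA 6.** *There are an integer $\Delta\ge h\Lambda^2/\alpha$ and a set $Q\subseteq P(\Delta)$ of $m$ tuples at distinct points, where $m\le h$ and $m=\Omega(\alpha^2h/(\lambda^3\Lambda^4))$, with the following property. Let $W$ have rows $a_o^T/\max\{g(o),\Delta\}$, $o\in R$. For every $s\in\{\pm1\}^Q$ there is $v\in[-\frac12,\frac12]^R$ with*

$$\langle a_q,v\rangle=3\Delta s_q\quad(q\in Q),\qquad\|v\|^2+\|Wv\|^2\le9\alpha\Delta/\lambda.$$

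PROOF. Let $G=I+\sum_oa_oa_o^T/g(o)^2$ and $z_o=G^{-1/2}a_o/g(o)$. Then $\sum z_oz_o^T\preceq I$ and $\sum\|z_o\|^2=h$. For some $\Delta_0$, the tuples with gaps in $(\Delta_0/2,\Delta_0]$ contribute at least $h/(2\Lambda)$ to the last sum. There are at most $\lambda\Delta_0$ such tuples, and $\|z_o\|\le1$. Hence $\lambda\Delta_0\ge h/(2\Lambda)$.

Fact 2 selects $\lfloor h/(8\Lambda)\rfloor$ of them such that, for the matrix $A$ with their rows $a_o^T$,

$$AG^{-1}A^T\succeq\rho I,\qquad\rho=\frac{h\Delta_0}{32\lambda\Lambda}.$$

Set $\Delta=\lceil\max\{\Delta_0,h\Lambda^2/\alpha\}\rceil$, so that $\Delta\le4\lambda\Lambda^3\Delta_0/\alpha$. Set $m=\lfloor\alpha\rho/(\lambda\Delta)\rfloor$. Then

$$\Big\lfloor\frac{\alpha^2h}{128\lambda^3\Lambda^4}\Big\rfloor\le m\le\frac h{8\Lambda}.$$

Let $Q$ consist of $m$ of the selected tuples, and let $A_Q$ have their rows. The rows are linearly independent, so the points are distinct.

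Put $G_*=I+W^TW\preceq G$ and $\Gamma=A_QG_*^{-1}A_Q^T\succeq\rho I$. Define $w=3\Delta\Gamma^{-1}s$ and $v=G_*^{-1}A_Q^Tw$. Then $A_Qv=3\Delta s$, and

$$\|v\|^2+\|Wv\|^2=v^TG_*v=9\Delta^2s^T\Gamma^{-1}s\le9\Delta^2m/\rho\le9\alpha\Delta/\lambda.$$

Finally, $v=A_Q^Tw-W^TWv$, and $\|w\|_1\le3\Delta m/\rho\le3\alpha$. By (1), each column of $W$ has squared norm at most $2\lambda/\Delta$. So $|v_x|\le3\alpha+\sqrt{18\alpha}\le\frac12$. □

Since $3\Delta=|\langle a_q,v\rangle|\le n/2$, we also have $\Delta\le n$.

### 5.3 The Hard Inputs

Let $V_0$ be spanned by the right singular vectors of $W$ with singular value at least 1. Let $\Pi$ be the projection onto $V_0^\perp$. From $\psi(W^TW)\le h$ we get

$$\dim V_0\le2h,\qquad\|W\Pi\|\le1,\qquad\|W\Pi\|_F^2\le2h.$$

Put $V=V_0+\operatorname{span}\{a_q:q\in Q\}$ and $L=\lfloor\Delta/m\rfloor$. Generate an input as follows.

1. Draw $s\in\{\pm1\}^Q$ uniformly, and let $v$ be given by Lemma 6.
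2. Draw $\xi$ by Lemma 5 with $y=\frac12\mathbf1+v$ and the subspace $V$.
3. Let $R'$ contain the tuples $x$ with $\xi_x=1$, together with $L$ *extra copies* of every $q\in Q$. Give all tuples independent uniform ids in $[1,(2n)^4]$.
4. With $\theta=k-\frac12$, draw $k'$ uniformly from the $\Delta$ consecutive integers starting at $\lceil\theta/2\rceil$.

Then $|R'|\le2n$. Since $\dim V\le3h$, in Lemma 5 we have $D=O(\alpha\Delta)$ and $\|\eta\|_1\le7h\le\Delta/4$.

**LEMMA 7.** *The tuples of $R'$ at a point $q\in Q$ are outliers exactly when $s_q=-1$. With probability at least $0.97$, $(R',r,k')$ is a valid $O(\lambda)$-regular input.*

PROOF. Let $cnt'(o)$ be the number of tuples of $R'$ within distance $r$ of the point of $o\in R$. There are at most $\Delta$ extra copies, so

$$cnt'(o)-k'+\tfrac12=\tfrac12(cnt(o)-\theta)+\langle a_o,\xi-\tfrac12\mathbf1\rangle+\epsilon_o,\qquad|\epsilon_o|\le2\Delta.\tag{5}$$

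For $q\in Q$, the inner product equals $3\Delta s_q+\langle a_q,\eta\rangle$. All terms other than $3\Delta s_q$ total at most $\Delta/2+\Delta/4+2\Delta<3\Delta$ in absolute value. This proves the first claim. It also shows that $k'\le|R'|$ unless every sign is $-1$. The ids are distinct with probability $1-o(1)$.

For regularity, put $u=\xi-y$ and $T=W\Pi$. Since $u-\eta\perp V_0$,

$$W(\xi-\tfrac12\mathbf1)=Wv+Tu+W(I-\Pi)\eta.$$

The first term is bounded by Lemma 6. As $\Pi$ commutes with $W^TW$, the last term has squared norm at most $\|W\eta\|^2\le\|\eta\|_1^2\cdot2\lambda/\Delta\le\lambda\Delta$.

To bound $Tu$, suppose first that the bits of $\xi$ were independent with means $y_x$. For a standard Gaussian vector $\gamma$, Hoeffding's lemma would give

$$\mathbf E\,e^{\|Tu\|^2}=\mathbf E\,e^{\sqrt2\langle\gamma,Tu\rangle}\le\mathbf E\,e^{\|T^T\gamma\|^2/4}=\det(I-\tfrac12TT^T)^{-1/2}\le e^h.$$

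By Lemma 5(ii), the actual probability that $\|Tu\|^2>\Delta$ is thus at most $e^{D+h-\Delta}=o(1)$. Outside this event, $\|W(\xi-\frac12\mathbf1)\|^2=O(\lambda\Delta)$.

Call $o\in R$ *disturbed* if $g(o)\le16\Delta$ or $|\langle a_o,\xi-\frac12\mathbf1\rangle|>g(o)/4$. By regularity and the last bound, $O(\lambda\Delta)$ tuples are disturbed. By (5), every undisturbed tuple has new gap at least $g(o)/8$. So at most $8\lambda\delta$ of them have new gap at most $\delta$, for any $\delta$.

The disturbed tuples and the extra copies number $O(\lambda\Delta)$, and their counts do not depend on $k'$. Apply Lemma 1 to these counts, with a large constant multiple of $\lambda$. For all but $\Delta/100$ choices of $k'$, only $O(\lambda\delta)$ of them have new gap at most $\delta$, simultaneously for all $\delta$. □

We take $c$ in Theorem 2 to be the constant in Lemma 7.

### 5.4 What a Segment Can Report

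PROOF OF THEOREM 2. Assign each tuple of $R'$ independently to one of $L$ uniformly random segments. Shuffle each segment and concatenate the segments. This produces a uniformly random order.

Let $Y_i$ consist of the contents of segment $i$, the threshold $k'$ and the algorithm's random bits. Attribute each output to the segment read most recently, or to the first nonempty segment if nothing has been read. The output of segment $i$ is a function of $Y_i$ and a string $z$. This string lists $|R'|$, the starting position of the segment, and the $p$ memory states in which the segment is entered. It has $\sigma=O(pS)$ bits. Put $\delta=1/12800$, and suppose for contradiction that $\sigma\le\delta m$.

**Few ids are reported by other segments.** Fix $Y_i$ and $z$. If the resulting output contains $\sigma$ ids absent from segment $i$, they all occur elsewhere in the file with probability at most $(2n)^{-3\sigma}$. Take a union bound over $i$ and $z$. With probability $1-o(1)$, in a successful run each segment reports fewer than $\sigma$ tuples of other segments.

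**Some segment identifies many signs.** Let $T(Y_i,z)$ be the set of $q\in Q$ such that segment $i$ reports one of its own tuples located at $q$. Write $T_i$ for this set when $z$ takes its actual value. Let $c_{iq}$ be the number of extra copies of $q$ in segment $i$. It is binomial with parameters $L$ and $1/L$, so $\mathbf E\,c_{iq}^2\le2$.

With probability at least $\frac12$, all of the following hold:

- the run succeeds;
- the bound on tuples of other segments holds;
- at least $m/3$ signs are negative;
- $\sum_{i,q}c_{iq}^2\le200Lm$.

In that case, at least $Lm/3-L\sigma\ge Lm/4$ extra copies are reported by their own segments. By Cauchy–Schwarz, $\sum_i|T_i|\ge Lm/3200$. Since $|T_i|\le m$, at least $2\delta L$ segments have $|T_i|\ge2\delta m$. By Lemma 7, $s=-1$ on every $T_i$. Hence, for some fixed $i$, the following event $\mathcal E$ has probability at least $\delta$:

$$\text{for some }z,\quad |T(Y_i,z)|\ge2\delta m\ \text{ and }\ s=-1\text{ on }T(Y_i,z).$$

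**No segment has enough information.** Let $\mathbb P$ be the joint law of $(s,Y_i)$. Let $\mathbb P_0$ be their law when $\xi$ is instead uniform and independent of $s$. Under $\mathbb P_0$, $Y_i$ is independent of $s$. Thus $\mathbb P_0(\mathcal E)\le2^{\sigma-2\delta m}\le2^{-\delta m}$.

Fix $s$. Relative entropy is at most Rényi divergence of order two, so Lemmas 5(ii) and 6 give

$$KL(\xi\,\|\,\text{uniform})\le\ln\Big(2^n\sum_{\xi_0}\Pr[\xi=\xi_0]^2\Big)\le2D+\sum_x\ln(1+4v_x^2)=O(\alpha\Delta).$$

We may assign segments to all tuples of $R$ before drawing $\xi$. Then $Y_i$ depends on $s$ and $\xi$ only through the coordinates of $\xi$ in an independent random set, which contains each coordinate with probability $1/L$. By Shearer's inequality [7], these coordinates have expected entropy at least $1/L$ times that of $\xi$. Their expected divergence from uniform is therefore at most $KL(\xi\,\|\,\text{uniform})/L$. By data processing,

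$$KL(\mathbb P\,\|\,\mathbb P_0)=O(\alpha\Delta/L)=O(\alpha m).$$

On the other hand, data processing applied to the indicator of $\mathcal E$ gives

$$KL(\mathbb P\,\|\,\mathbb P_0)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb P_0(\mathcal E)}-\ln2\ge(\delta^2m-1)\ln2.$$

For small $\alpha$ and large $m$, the two bounds contradict each other. So $pS=\Omega(m)=\Omega(h/(\lambda^3\log^4n))$. □

## 6. RELATED WORK

Knorr and Ng [14] gave a nested-loop algorithm and a grid algorithm for distance-based outliers. Bay and Schwabacher [5] showed the benefit of random order combined with early termination. The closest work is that of Tao, Xiao and Zhou [21]. By Lemma 2, our parameter never exceeds their memory requirement by more than $O(\lambda\log n)$, and Section 2 shows that it can be far smaller. Their method uses fewer scans than ours.

Later exact methods include the two-scan algorithm DOLPHIN of Angiulli and Fassetti [2] and the two-scan discord search of Yankov, Keogh and Rebbapragada [24]. Wu and Jermaine [23] use sampling to obtain statistical accuracy guarantees. Mo, Song and Ding [18] give a streaming algorithm for approximate metric DBSCAN, whose non-core points are outliers in the present sense. We know of no earlier result that compares a generic algorithm with every scan-based algorithm for the same space. Optimality for each underlying structure is known as *universal optimality* in distributed computing [9].

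Many of our ingredients are standard. The function $\psi$ is the effective dimension of ridge regression [1]. Leverage-score sampling for regression goes back to [8], and sampling along a decreasing sequence of regularizers appears in [13]. Formula (3) uses regression control variates [19]. Adapting the number of distance evaluations to each object's gap is familiar from bandit methods [3]. Lemma 5 combines the bit-by-bit rounding of [15] with Fact 3, and random partitions of a stream are used for lower bounds in [6].

## 7. CONSEQUENCES FOR NORMED SPACES

Theorems 1 and 2 reduce the analysis of a space to estimating $h$.

**THEOREM 3.** *Fix $d\ge2$, and consider inputs in $\mathbb R^d$.*

*(a) Under $L_2$, every $\lambda$-regular input has $h=O(\lambda n^{d/(2d+1)})$.*

*(b) Under $L_2$, for every $R$ and $r$, at least 98% of the thresholds $k\in[1,n]$ are $400$-regular and have $h=O(n^{(d-1)/(2d-1)})$.*

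*(c) Under $L_1$ or $L_\infty$, every $\lambda$-regular input has $h=\tilde O(\lambda n^{1/3})$.*

*(d) There are $O(1)$-regular inputs of size $\Theta(n)$ with $h=\Omega(n^{d/(2d+1)})$ under $L_2$, and with $h=\Omega(n^{1/3})$ on a line.*

PROOF. Euclidean balls of radius $r$ cut out $O(N^d)$ subsets of any $N$ points. By Haussler's packing lemma [10, 16], a maximal family $\mathcal N_\delta$ of vectors $a_o$ at pairwise Hamming distance greater than $\delta$ has size $O((n/\delta)^d)$, for $1\le\delta\le2n$.

(a) Let $M=n^{d/(2d+1)}$. Let $V$ be spanned by $\mathcal N_{M^2}$ and the $a_o$ with $o\in P(M)$. By (1) and (2), $h=O((n/M^2)^d+\lambda M)=O(\lambda M)$.

(b) Let $M=n^{(d-1)/(2d-1)}$, and let $\delta$ range over $M^2,2M^2,4M^2,\dots$, up to the first value that is at least $n$. Let $V$ be spanned by the $a_o$ with $o\in P(M)$ and, for each $\delta$, the members of $\mathcal N_\delta$ with gap at most $2\delta$.

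Using the least $\delta\ge g(o)$ shows that $\operatorname{dist}(a_o,V)^2\le\max\{M^2,2g(o)\}$. For a $400$-regular $k$, (1) and (2) then bound $h$ by $O(M)$ plus the number of packing members used. Each member of $\mathcal N_\delta$ is used for $O(\delta)$ thresholds. The average number used is thus $\sum_\delta O((n/\delta)^{d-1})=O(M)$. Markov's inequality and Lemma 1 finish the proof.

(c) Being within distance $r$ is a conjunction of $O(1)$ comparisons, each between a number determined by $o$ and a number determined by $x$. By dyadic decomposition, each comparison is an inner product of two 0/1 vectors with $O(\log n)$ ones. Taking tensor products gives $a_o(x)=\langle y_o,z_x\rangle$ with $\|y_o\|,\|z_x\|=\tilde O(1)$, as in factorization-norm bounds for boxes [17].

Let $M=n^{1/3}$. Consider the matrix with rows $a_o^T/g(o)$, $o\notin P(M)$. By (1), it is a product of two matrices with Frobenius norms $\tilde O(\sqrt{\lambda/M})$ and $\tilde O(\sqrt n)$. So its singular values sum to $\tilde O(\sqrt{\lambda n/M})$. Now use $\sigma^2/(1+\sigma^2)\le\sigma$ and the subadditivity of $\psi$ to get $h\le\lambda M+\tilde O(\sqrt{\lambda n/M})$.

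(d) We treat Euclidean space of any dimension $d\ge1$, with $r=1$. Let $M=\lfloor n^{d/(2d+1)}\rfloor$. Choose $u_1,\dots,u_M$ in the unit ball with pairwise distances $\Omega(M^{-1/d})$. Draw $n$ independent pairs $(w,b)$, with $w$ uniform on the unit sphere and $b$ uniform in $[-1,1]$.

For a sufficiently small $\epsilon>0$, the dataset contains the $M$ *centers* $\epsilon u_i$. For each pair it also contains the points $(1+\epsilon b)w$ and $-(1-\epsilon b)w$. We have

$$\|(1+\epsilon b)w-\epsilon u_i\|^2=1+2\epsilon(b-\langle w,u_i\rangle)+O(\epsilon^2).$$

So center $i$ is a neighbor of the first point if $\langle w,u_i\rangle>b$, and of the second point otherwise. Every center has count $n+M$.

Set $k=n+2M$. For $d\ge2$, a spherical cap of angular radius $60^\circ$ has measure at most $\frac13$. With high probability, every other point therefore has count at most $(\frac23+o(1))n$. For $d=1$, we add $n$ copies of each of $\pm\frac32$, so that all points other than centers have count at least $2n$. In both cases the centers have gap $M-\frac12$ and all other gaps are $\Omega(n)$. The input is $O(1)$-regular.

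Let $A$ be the $M\times n$ matrix with entries $\mathbf1[\langle w,u_i\rangle>b]$. A random pair $(w,b)$ separates $u_i$ from $u_j$ with probability $c_d\|u_i-u_j\|$, for a constant $c_d>0$. Hence

$$\mathbf E[AA^T]_{ij}=\tfrac n2\big(1-c_d\|u_i-u_j\|\big).$$

For any vector $y$ with $\sum y_i=0$,

$$-\sum_{i,j}y_iy_j\|u_i-u_j\|=\frac1{2\sqrt\pi}\int_0^\infty\sum_{i,j}y_iy_je^{-s\|u_i-u_j\|^2}s^{-3/2}\,ds=\Omega(M^{-1/d})\|y\|^2.$$

The last step holds because the Gaussian kernel matrix is always positive semidefinite, and is at least $\frac12I$ by diagonal dominance once $s$ exceeds a large multiple of $M^{2/d}$. (This bound on distance matrices is known; see [4].)

So $\mathbf E[AA^T]$ has $M-1$ eigenvalues of size $\Omega(nM^{-1/d})=\Omega(M^2)$. The columns of $A$ are independent, with squared norms at most $M$. By the matrix Chernoff bound [22], $AA^T\succeq\frac12\mathbf E[AA^T]-O(M\log n)I$ with high probability. Therefore $h\ge\psi(AA^T/M^2)=\Omega(M)$. □

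A line embeds isometrically in every normed space, so Theorems 1–3 give the following.

**COROLLARY 2.** *Fix $d\ge2$ and a sufficiently large constant $\lambda$, and count a stored point as one word. On $\lambda$-regular inputs in $\mathbb R^d$, the optimal product of scans and memory is $\tilde\Theta(n^{d/(2d+1)})$ under $L_2$, and $\tilde\Theta(n^{1/3})$ under $L_1$ and $L_\infty$. SCAR attains these bounds with $O(\log n)$ scans.*

In the plane, for example, the exponent is $2/5$ under $L_2$ and $1/3$ under $L_1$. The same algorithm attains both without reading a coordinate.

## 8. CONCLUSIONS AND FUTURE WORK

At regular thresholds, the boundary dimension governs the cost of mining exact distance-based outliers by scanning. It bounds the memory of one distance-only algorithm from above. It also bounds from below the worst-case cost of every scan-based algorithm on regular inputs built from the same points.

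Three questions remain. First, the factor $\lambda^3$ is harmless for typical thresholds proportional to $n$, but it weakens the comparison when $k$ is much smaller. Second, we do not know whether a constant number of scans can achieve polylogarithmic overhead, rather than $n^\varepsilon$. Third, the CPU time of SCAR is polynomial but has not been optimized, and its practical performance is untested.
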